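\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\train}{{\textsf{train}}}

\begin{document}
\title{Linear Ascent for Minimax Classifiers: A Counterexample and Short Proofs of Corrected Convergence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear ascent method of Choi and Seo searches for the adversarial prior of a $K$-class problem by repeatedly shifting mass to the worst class. Their convergence theorem states that, if the optimal risk is differentiable in the prior, step size $\epsilon$ eventually brings this risk within $2\sqrt{2}K\sqrt{K}\epsilon$ of its maximum. We show that the theorem cannot be proved at full strength: it is false for every $K\ge3$, even with exact Bayes classifiers. We then give short proofs of what is true. A coordinatewise induction gives the smaller bound $(K-1)\epsilon$, with no assumption if $K=2$, and for any $K$ if the selected class never has more than its adversarial mass. For positive initial priors, this condition follows from a geometric property used in the original proof. Without the condition, one inequality bounds the limiting gap by the modulus of continuity of the class-wise errors, and our counterexample shows that this bound is tight within a factor of ten.
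\end{abstract}

\begin{IEEEkeywords}
Minimax training, adversarial prior, linear ascent, Frank--Wolfe method
\end{IEEEkeywords}

\section{Introduction}

A classifier trained on imbalanced data can be accurate on average and still fail on a rare class. Minimax training guards against this by fitting the model to an adversarial prior, that is, a class distribution under which the best achievable error is largest. This prior is unknown and has to be found during training.

For this purpose, Choi and Seo~\cite{choi} proposed linear ascent, which only needs to know which classes currently perform worst. Their convergence guarantee~\cite[Theorem~6]{choi} bounds the limiting gap in terms of the step size and the number of classes alone. Its proof follows the turning points of the trajectory and encloses them in a polygon around the adversarial prior.

Our aim is a simpler proof of this guarantee. A proof of the full statement, however, does not exist, because the statement is false. Our contributions are therefore the following.

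\begin{itemize}
\item We replace the polygon argument by an induction on a single coordinate. It improves the constant from $2\sqrt2K\sqrt K$ to $K-1$, gives an explicit number of iterations, and uses no differentiability. For $K\ge3$ it needs an additional hypothesis (Theorem~\ref{thm:under}). For $K=2$ it proves the original theorem in full (Corollary~\ref{cor:binary}).

\item We give a three-line proof of a bound that holds for every problem (Theorem~\ref{thm:general}). It is a form of the standard Frank--Wolfe recursion. If the class-wise errors are Lipschitz in the prior and an adversarial prior has full support, it leads to the original inequality for all small step sizes (Corollary~\ref{cor:small}).

\item We disprove the original theorem for every $K\ge3$ (Theorem~\ref{thm:false}). It stays false if the problem is fixed first and the step size is then taken arbitrarily small (Proposition~\ref{pro:fixed}).
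\end{itemize}

Section~\ref{sec:problem} states the claim and reviews earlier analyses. Section~\ref{sec:proofs} proves the corrected bounds, Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:gen} briefly treats the other principal guarantee of~\cite{choi}, its generalization bound.

\section{Problem Definition and Related Work}\label{sec:problem}

Let $\cS$ be the simplex of priors on $K\ge2$ classes, with vertices $e_1,\dots,e_K$. A model $\theta$ has a vector $P_\theta\in[0,1]^K$ of class-wise error probabilities, and the optimal risk is
\begin{align}
R(\pi):=\min_\theta\ip{\pi}{P_\theta}. \label{eq:R}
\end{align}
As in~\cite{choi}, the minimum is assumed to be attained. We fix a minimizer for each $\pi$ and denote its error vector by $P(\pi)$. By definition,
\begin{align}
R(\pi')\le\ip{\pi'}{P(\pi)},\quad\text{with equality if }\pi'=\pi. \label{eq:opt}
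\end{align}
The function $R$ is concave and Lipschitz. Any maximizer $\pi^*$ of $R$ on $\cS$ is called an adversarial prior.

Write $P^t:=P(\pi^t)$, and let $v^t$ be the uniform distribution on $M$ classes with the largest entries of $P^t$, with ties broken arbitrarily. Linear ascent with step size $\epsilon\in(0,1)$ is
\begin{align}
\pi^{t+1}=(1-\epsilon)\pi^t+\epsilon v^t. \label{eq:update}
\end{align}
Unless stated otherwise, $M=1$. Then $v^t=e_{y_t}$ for a worst class $y_t$, which we call the selected class. Define
\begin{align*}
h_t:=R(\pi^*)-R(\pi^t),\qquad t_\epsilon:=1+\epsilon^{-1}\log(1/\epsilon).
\end{align*}
Note that $0\le h_t\le1$, and that $(1-\epsilon)^{t-1}\le\epsilon$ for $t\ge t_\epsilon$. The statement under study is the following.

\begin{claim}[{\cite[Theorem~6]{choi}}]
Suppose that $R$ is differentiable. For every $\pi^1\in\cS$ and $\epsilon\in(0,1)$, there is $t_0$ such that
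\begin{align}
h_t\le2\sqrt2K\sqrt K\,\epsilon\quad\text{for all }t>t_0. \label{eq:claim}
\end{align}
\end{claim}

We take differentiability to mean that \eqref{eq:R}, as a function on $\mathbb R^K$, is differentiable at every point of $\cS$. Our counterexamples meet this requirement, so they also apply if only differentiability within $\cS$ is required. For differentiable $R$, the only supergradient at $\pi$ is $\nabla R(\pi)=P(\pi)$, and $P$ is continuous on $\cS$ because limits of supergradients are supergradients. Conversely, $R$ is differentiable at $\pi$ if $P(\pi')\to P(\pi)$ as $\pi'\to\pi$ in $\mathbb R^K$, since \eqref{eq:opt} gives
\begin{align}
\ip{\pi'-\pi}{P(\pi')}\le R(\pi')-R(\pi)\le\ip{\pi'-\pi}{P(\pi)}. \label{eq:sandwich}
\end{align}

\subsection{Related Work for Convergence Bounds}

For differentiable $R$, the update \eqref{eq:update} is the Frank--Wolfe method~\cite{fw} with a constant step. Freund and Grigas~\cite[Bound~3.3]{freund} bound its limiting gap by $C\epsilon/2$, where $C$ is the curvature constant of the objective. Xu~\cite[Theorem~3.3]{xu} treats uniformly continuous gradients with vanishing steps. Neither result implies the Claim, since differentiability puts no bound on the curvature.

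Theorem~\ref{thm:general} is the constant-step version of the recursion in Xu's proof, and we claim no novelty for that recursion. We read it directly from \eqref{eq:opt}, in the spirit of the game interpretation of Abernethy and Wang~\cite{abernethy}. Corollary~\ref{cor:small} uses the interior-optimum idea of Gu\'elat and Marcotte~\cite{guelat}, which Wirth, Kerdreux, and Pokutta~\cite{wirth} applied to predetermined steps. Theorem~\ref{thm:under} adapts an observation familiar from the chairman assignment problem~\cite{tijdeman,coppersmith}: if only underrepresented parties are served, none gets more than one step ahead.

\subsection{Related Work for Counterexamples}

Nesterov~\cite[Example~1]{nesterov} showed that the Frank--Wolfe method fails to minimize $\max\{x_1,x_2\}$ on a disk, because it only ever moves toward two points. Zhao and Gordon~\cite{zhao} gave another piecewise linear example. These objectives are not differentiable, so the Claim excludes them. Theorem~\ref{thm:false} borrows Nesterov's mechanism and realizes it as a differentiable Bayes risk, whose corner is rounded on a scale that the iterates step over.

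\section{Our Proposed Proofs}\label{sec:proofs}

We give two independent arguments. The first retains a constant that depends only on $K$, and the second retains the full generality of the problem.

\subsection{Coordinatewise Induction for a Bound Linear in $\epsilon$}

Let $u^t_y:=P^t_{y_t}-P^t_y\in[0,1]$. Since priors sum to one, \eqref{eq:opt} gives, for every adversarial prior $\pi^*$,
\begin{align}
h_t\le\ip{\pi^*-\pi^t}{P^t}=\sum_{y\ne y_t}(\pi^t_y-\pi^*_y)\,u^t_y. \label{eq:gap}
\end{align}
It therefore suffices to bound each coordinate of $\pi^t$ from above.

\begin{theorem}\label{thm:under}
Suppose that, for some adversarial prior $\pi^*$,
\begin{align}
\pi^t_{y_t}\le\pi^*_{y_t}\quad\text{for all }t. \label{eq:under}
\end{align}
Then $h_t\le(K-1)\epsilon$ for all $t\ge t_\epsilon$.
\end{theorem}

\begin{IEEEproof}
When class $y$ is selected, its new mass is at most $\pi^*_y+\epsilon$. Otherwise its mass is multiplied by $1-\epsilon$. By induction,
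\begin{align}
\pi^t_y\le\max\{\pi^*_y+\epsilon,\ (1-\epsilon)^{t-1}\}. \label{eq:induction}
\end{align}
For $t\ge t_\epsilon$, each of the $K-1$ terms in \eqref{eq:gap} is thus at most $\epsilon$.
\end{IEEEproof}

For two classes no hypothesis is needed, not even uniqueness of the adversarial prior.

\begin{corollary}\label{cor:binary}
If $K=2$, then $h_t\le\epsilon$ for every $\pi^1\in\cS$ and all $t\ge t_\epsilon$. In particular, the Claim holds for $K=2$.
\end{corollary}

\begin{IEEEproof}
Let $b_y$ be the largest mass of class $y$ in an adversarial prior. By concavity, the adversarial priors are those with $1-b_2\le\pi_1\le b_1$. We always have $\pi^t_{y_t}\le b_{y_t}$. This holds by definition if $h_t=0$. If $h_t>0$, the single term in \eqref{eq:gap} is positive, so $\pi^t_{y_t}<\pi^*_{y_t}$. Hence \eqref{eq:induction} holds with $b_y$ in place of $\pi^*_y$, and $1-b_2-\epsilon\le\pi^t_1\le b_1+\epsilon$ for $t\ge t_\epsilon$. Now apply \eqref{eq:gap} with the adversarial prior nearest to $\pi^t$.
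\end{IEEEproof}

\medskip
\noindent\textbf{Comparison with the Original Proof:} The polygon argument relies on~\cite[Property~9]{choi}, which asserts that every feasible direction leading away from $\pi^*$ is a descent direction of $R$. This is attributed to concavity, but does not follow from it. For example, take the concave function $-a^2-4b^2$ at $(a,b)=(1,1)$. The direction $(2,-1)$ leads away from the maximizer, yet the directional derivative is $4$.

When that property does hold, it implies \eqref{eq:under} for every initial prior with positive entries, such as the training prior used in~\cite{choi}. Indeed, all iterates are then positive. If $\pi^t_{y_t}>\pi^*_{y_t}$, some class $z$ has $\pi^t_z<\pi^*_z$. The feasible direction $e_{y_t}-e_z$ then leads away from $\pi^*$ and has directional derivative $u^t_z\ge0$, a contradiction. For such initial priors, \eqref{eq:gap} and \eqref{eq:induction} thus replace the whole geometric argument.

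Condition \eqref{eq:under} also holds if $R$ is strictly concave on $\cS$ and symmetric in the classes. In this case $\pi^*$ is uniform, and \eqref{eq:opt} is strict for $\pi'\ne\pi$. Swapping two unequal coordinates of $\pi^t$ gives $(\pi^t_y-\pi^t_z)(P^t_z-P^t_y)>0$. The selected class therefore has the smallest mass, which is at most $1/K$.

\subsection{One-Step Recursion for Arbitrary Problems}

Without \eqref{eq:under}, the relevant quantity is how much the errors can change in one step:
\begin{align*}
\omega(\epsilon):=\sup_{\pi,\pi'\in\cS:\ \|\pi-\pi'\|_\infty\le\epsilon}\|P(\pi)-P(\pi')\|_\infty .
\end{align*}
The next theorem also covers $M>1$, the setting of~\cite[Corollary~7]{choi}. For $M=1$ its hypothesis is automatic.

\begin{theorem}\label{thm:general}
Let $1\le M\le K$, and suppose that some adversarial prior has all entries at most $1/M$. Then, for every $\pi^1\in\cS$ and $t\ge1$,
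\begin{align}
h_t\le(1-\epsilon)^{t-1}+\omega(\epsilon). \label{eq:general}
\end{align}
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:opt}, \eqref{eq:update}, and $\|\pi^{t+1}-\pi^t\|_\infty\le\epsilon$,
\begin{align}
R(\pi^{t+1})&=(1-\epsilon)\ip{\pi^t}{P^{t+1}}+\epsilon\ip{v^t}{P^{t+1}}\nonumber\\
&\ge(1-\epsilon)R(\pi^t)+\epsilon\ip{v^t}{P^t}-\epsilon\,\omega(\epsilon). \label{eq:step}
\end{align}
Among priors with entries at most $1/M$, the vector $v^t$ maximizes $\ip{\cdot}{P^t}$, so $\ip{v^t}{P^t}\ge\ip{\pi^*}{P^t}\ge R(\pi^*)$. Hence $h_{t+1}\le(1-\epsilon)h_t+\epsilon\,\omega(\epsilon)$, and \eqref{eq:general} follows from $h_1\le1$.
\end{IEEEproof}

\medskip
\noindent\textbf{Analysis:} Under the differentiability assumption of the Claim, $P$ is uniformly continuous on $\cS$, so $\omega(\epsilon)\to0$ as $\epsilon\to0$. Linear ascent therefore does reach any prescribed accuracy, but the step size must be chosen according to the problem.

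If $P$ is $L$-Lipschitz in the maximum norm, then $h_t\le(L+1)\epsilon$ for $t\ge t_\epsilon$. This gives \eqref{eq:claim} for every $\epsilon$ whenever $L+1\le2\sqrt2K\sqrt K$. For small steps, the size of $L$ can be irrelevant, as the next result shows. Its proof is in Appendix~\ref{app:small}.

\begin{corollary}\label{cor:small}
Let $M=1$. Suppose that $P$ is Lipschitz and that some adversarial prior has positive entries. For every $c>0$, there is $\epsilon_0>0$ such that $\limsup_th_t\le c\epsilon$ for all $\epsilon<\epsilon_0$ and $\pi^1\in\cS$. In particular, \eqref{eq:claim} holds for all sufficiently small $\epsilon$.
\end{corollary}

\section{Counterexamples}\label{sec:counter}

In both examples, classes $1$ and $2$ take turns being worst and keep the other classes from being selected. Let $d_t:=\pi^t_1-\pi^t_2$. If $|d_t|\le\epsilon$ and the lighter of these two classes is selected (either one if $d_t=0$), then it becomes the heavier one, and
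\begin{align}
|d_{t+1}|=\epsilon-(1-\epsilon)|d_t|\in[\epsilon^2,\epsilon]. \label{eq:flip}
\end{align}
Such a step never lands in the strip $|\pi_1-\pi_2|<\epsilon^2$.

\subsection{Results for Exact Bayes Classifiers}

Define the following set of priors, which has nonempty interior in $\cS$:
\begin{align*}
A_\epsilon:=\{\pi\in\cS:\ &\epsilon^2\le|\pi_1-\pi_2|\le\epsilon,\\
&\pi_y\le\min\{\pi_1,\pi_2\}\text{ for all }y\ge3\}.
\end{align*}

\begin{theorem}\label{thm:false}
Let $K\ge3$, $0<\epsilon<1$, and $0<\lambda\le1$. There is a classification problem on the real line in which $R$ is the Bayes risk, $R$ is differentiable, $\omega(\epsilon)=\lambda$, and
\begin{align*}
\liminf_{t\to\infty}h_t\ge\lambda/10\quad\text{for every }\pi^1\in A_\epsilon.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Set $\eta:=\epsilon^2/10$, $c_1=c_2:=\lambda$, and $c_y:=0.9\lambda$ for $y\ge3$. Class $y$ places mass $c_y$ on $[-1,1]$, with density
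\begin{align*}
p(x|y)=\frac{c_y}{2}\Big(1+\frac{\eta y}{K}\,x\Big),
\end{align*}
and its remaining mass at the point $x=y+1$. The models are all measurable classifiers that label these $K$ points correctly. Labeling each $x\in[-1,1]$ by a maximizer of $\pi_yp(x|y)$ attains \eqref{eq:R}, and for $\pi\in\cS$ this is a Bayes classifier.

\emph{Differentiability.} The $K$ densities are positive, affine, and pairwise nonproportional on $[-1,1]$. For each $\pi\in\cS$, the maximizer is therefore unique for all but finitely many $x$. By dominated convergence, $P(\pi')\to P(\pi)$ as $\pi'\to\pi$ in $\mathbb R^K$. Thus $R$ is differentiable by \eqref{eq:sandwich}.

\emph{Trajectory.} Let $\pi^t\in A_\epsilon$, and let $a$ be the heavier and $b$ the lighter of classes $1$ and $2$. For every $y\ne a$ we have $\pi^t_a-\pi^t_y\ge\epsilon^2$, so on $[-1,1]$,
\begin{align*}
\pi^t_ap(x|a)-\pi^t_yp(x|y)&\ge\tfrac\lambda2\big[\pi^t_a(1-\eta)-\pi^t_y(1+\eta)\big]\\
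&\ge\tfrac\lambda2(\epsilon^2-\eta)>0.
\end{align*}
The whole interval is thus labeled $a$, which gives
\begin{align*}
P^t_a=0,\qquad P^t_b=\lambda,\qquad P^t_y=0.9\lambda\quad(y\ge3).
\end{align*}
Hence class $b$ is selected, and all other masses are multiplied by $1-\epsilon$. Together with \eqref{eq:flip}, this shows that $\pi^{t+1}\in A_\epsilon$. By induction, no class $y\ge3$ is ever selected, and
\begin{align}
R(\pi^t)=\lambda\pi^t_b+0.9\lambda\sum_{y\ge3}\pi^t_y\le0.5\lambda+(1-\epsilon)^{t-1}. \label{eq:stuck}
\end{align}
All errors lie in $[0,\lambda]$, and the error of class $b$ drops from $\lambda$ to $0$ in one step, so $\omega(\epsilon)=\lambda$.

\emph{Optimal value.} Evaluating $R$ at the uniform prior gives
\begin{align*}
R(\pi^*)&\ge\frac1K\Big(\sum_yc_y-\int_{-1}^1\max_yp(x|y)\,dx\Big)\\
&\ge\frac\lambda K\big(2+0.9(K-2)-1.1\big)\\
&=0.9\lambda\,(1-1/K)\ge0.6\lambda.
\end{align*}
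Comparing this with \eqref{eq:stuck} completes the proof.
\end{IEEEproof}

With $\lambda=1$, the limiting gap is at least $0.1$ however small $\epsilon$ is. For instance, take $K=3$, $\epsilon=0.005$, and $\pi^1=(0.401,0.399,0.2)$. The Claim would bound the gap by $0.074$, so it is false. No other bound that depends only on $K$ and $\epsilon$ and vanishes with $\epsilon$ can replace it. Varying $\lambda$ shows that the term $\omega(\epsilon)$ in \eqref{eq:general} is tight within a factor of ten, for every $K\ge3$, every step size, and every value of $\omega(\epsilon)$.

\subsection{Results for a Fixed Problem}

The problem in Theorem~\ref{thm:false} depends on $\epsilon$. One might hope that \eqref{eq:claim} holds for each fixed problem once $\epsilon$ is small enough. The next result, proved in Appendix~\ref{app:fixed}, rules this out. It also shows that the Lipschitz assumption in Corollary~\ref{cor:small} cannot be weakened to continuity.

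\begin{proposition}\label{pro:fixed}
There are a three-class problem and a model family, with $R$ differentiable and $\pi^*$ uniform, such that for every $\epsilon<3^{-5}$, linear ascent started at $\pi^1=\pi^*$ has $h_t\ge\epsilon^{4/5}/20$ for infinitely many $t$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The convergence theorem of~\cite{choi} is true for two classes and false for three or more. For two classes, or under \eqref{eq:under}, a coordinatewise induction proves it with the better constant $K-1$. In general, the correct bound on the limiting gap is $\omega(\epsilon)$, up to an absolute constant. The obstruction is a pair of nearly indistinguishable classes that alternate as the worst class. These results concern the idealized iteration with exact minimization and exact errors, and do not contradict the experiments of~\cite{choi}.

\appendices

\section{Proof of Corollary~\ref{cor:small}}\label{app:small}

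Let $P$ be $L$-Lipschitz in the maximum norm, and choose $\kappa\in(0,1)$ with $\kappa L\le c$. Let $\rho>0$ be the smallest entry of a positive adversarial prior, and put
\begin{align*}
g_t:=P^t_{y_t}-R(\pi^t)=\ip{\pi^t}{u^t}.
\end{align*}
Applying \eqref{eq:gap} with that prior gives $0\le g_t-\rho\|u^t\|_1$.

By compactness of $\cS$ and continuity of $R$, there is $\epsilon_0\in(0,\kappa)$ such that every $\pi\in\cS$ with $R(\pi^*)-R(\pi)\le(L+1)\epsilon_0$ lies within $\kappa\rho$ of some adversarial prior in the maximum norm. Let $\epsilon<\epsilon_0$ and $t\ge t_\epsilon$. By Theorem~\ref{thm:general}, $\pi^t$ is such a point. Applying \eqref{eq:gap} with the nearby adversarial prior gives
\begin{align*}
h_t\le\kappa\rho\|u^t\|_1\le\kappa g_t.
\end{align*}
Then \eqref{eq:step} yields
\begin{align*}
h_{t+1}\le h_t-\epsilon g_t+L\epsilon^2\le(1-\epsilon/\kappa)h_t+L\epsilon^2,
\end{align*}
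and therefore $\limsup_th_t\le\kappa L\epsilon\le c\epsilon$.

\section{Proof of Proposition~\ref{pro:fixed}}\label{app:fixed}

In the affine coordinates $d=\pi_1-\pi_2$ and $s=1/3-\pi_3$ on $\cS$, define
\begin{align*}
F(\pi):=\frac12-\frac{|d|^{6/5}}{12}-\frac{s^2}{20}.
\end{align*}
This function is strictly concave on $\cS$ and is maximized at the uniform prior. With real fifth roots, its gradient is
\begin{align}
\nabla F(\pi)=\tfrac1{10}\big(-d^{1/5},\ d^{1/5},\ s\big). \label{eq:grad}
\end{align}

We first realize $F$ as an optimal risk. Index the models by $\theta\in\cS$, and let $P_\theta$ have entries
\begin{align*}
P_{\theta,y}:=F(\theta)+\ip{\nabla F(\theta)}{e_y-\theta}.
\end{align*}
These lie in $[0,1]$, since $0.39\le F\le0.5$ on $\cS$ and the inner product is at most $0.2$ in absolute value. Let class $y$ be uniform on $[y,y+1)$, and let model $\theta$ misclassify exactly the part $[y,y+P_{\theta,y})$ of this interval.

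On $\cS$, the map $\pi\mapsto\ip{\pi}{P_\theta}$ is the tangent plane of $F$ at $\theta$. Hence $\theta=\pi$ is the unique minimizer in \eqref{eq:R}, and $R=F$ on $\cS$. Since $P_\theta$ is continuous on a compact set, the minimizers at $\pi'\in\mathbb R^3$ converge to this unique minimizer as $\pi'\to\pi$. Thus $R$ is differentiable by \eqref{eq:sandwich}.

The selected class corresponds to a largest entry of \eqref{eq:grad}. Every step is therefore of one of two types:
\begin{enumerate}
\item[(a)] $s_t\le|d_t|^{1/5}$, and the lighter of classes $1$ and $2$ is selected;
\item[(b)] $s_t\ge|d_t|^{1/5}$, and class $3$ is selected.
\end{enumerate}
A step of type (b) multiplies $d_t$ by $1-\epsilon$. As $d_1=0$, this and \eqref{eq:flip} give $|d_t|\le\epsilon$ for all $t$.

If all steps were eventually of type (a), then $s_t\to1/3>\epsilon^{1/5}$. If all were eventually of type (b), then $s_t\to-2/3<0$. Both are impossible, so there are infinitely many $t$ for which step $t-1$ is of type (a) and step $t$ is of type (b). For these $t$, \eqref{eq:flip} gives $s_t\ge|d_t|^{1/5}\ge\epsilon^{2/5}$, and hence $h_t\ge s_t^2/20\ge\epsilon^{4/5}/20$.

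\section{The Generalization Bound}\label{app:gen}

For a generalized cross-entropy loss with values in $[0,B]$ and $N$ i.i.d.\ training samples, \cite[Theorem~3]{choi} states that, with probability at least $1-\delta$,
\begin{align}
L_\pi(f)\le\frac{\pi_{\max}}{\pi^\train_{\min}}\Big[&\hat L(f)+3B\sqrt{\frac{\log(2/\delta)}{2N}}\nonumber\\
&+\hat{\mathfrak R}_N(\mathcal F)\sum_yw_y\overline{\Delta_y}\sqrt{\pi^\train_y}\,\Psi_y\Big]. \label{eq:gen}
\end{align}
Here $L_\pi$ is the expected loss under prior $\pi$, $\hat L$ is the training loss, and $\hat{\mathfrak R}_N(\mathcal F)$ is the empirical Rademacher complexity of the networks. The constants $w_y,\overline{\Delta_y}\ge0$ come from the loss. We read $\Psi_y$ as one minus the smallest softmax probability that $f$ gives to label $y$ on class $y$. The statement does not say whether $f$ may depend on the sample.

If $f$ is fixed in advance, \eqref{eq:gen} needs no complexity estimate. Since the loss is nonnegative, $L_\pi(f)\le(\pi_{\max}/\pi^\train_{\min})L_{\pi^\train}(f)$. Hoeffding's inequality gives $L_{\pi^\train}(f)\le\hat L(f)+B\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$, and the last term of \eqref{eq:gen} is nonnegative.

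If $f$ may depend on the sample, \eqref{eq:gen} fails without further assumptions on $\mathcal F$. Take $K=2$ and the plain cross-entropy loss, for which $w_y\overline{\Delta_y}=\sqrt2$. Let $\pi^\train=(0.01,0.99)$ and $\pi=(1,0)$. Class $1$ is uniform on $[0,1]$, and class $2$ is the point $x=2$. Let $\mathcal F$ consist of the ReLU networks with $f(2)=(0,10)$ and $f=(\varphi,0)$ on $[0,1]$, where $\varphi:[0,1]\to[0,1]$ is any continuous piecewise linear function. The loss is bounded by $\log2$.

With $N_1$ samples from class $1$, almost surely $\hat{\mathfrak R}_N(\mathcal F)=N_1/(2N)$, whether random signs are attached to the true-class output or independently to both outputs. Choose $\varphi$ equal to $1$ at those samples and to $0$ outside a set of length $0.1$. Then $L_\pi(f)\ge0.9\log2>0.62$, $\Psi_1=1/2$, and $\Psi_2<e^{-10}$. As $N\to\infty$, the right side of \eqref{eq:gen} converges almost surely to a value at most
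\begin{align*}
\log(1+e^{-1})+99e^{-10}+\frac{0.05+e^{-10}}{\sqrt2}<0.36.
\end{align*}
Thus \eqref{eq:gen} is violated with probability tending to one.

\end{document}
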